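# Conditioning of Quasi-Newton Methods for Sampled Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear least squares problem in $n$ unknowns is sampled one equation at a time, every member of Shanno's family of quasi-Newton updates reduces to the same rank-one scaling. Suppose that the rows lie on a quadric $a'Sa=1$, as almost every set of at most $n(n+1)/2$ rows does. Then the smallest eigenvalue of the approximating matrices tends to zero almost surely if and only if the rows lie on no ellipsoid centered at the origin. For two classes of such problems, one of which occurs in every dimension $n\ge2$, and for small perturbations of them, the iterates converge almost surely to a point which is not the minimum. This holds for every initial matrix, almost every starting point, and all Robbins–Monro step lengths which never give an exact search. It also holds for the online BFGS method with small damping.

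**I. Introduction.** A quasi-Newton method for minimizing a function $f$ of $n$ variables takes the steps

$$x_{k+1}=x_k+\sigma_k,\qquad \sigma_k=-\alpha_kH_kg_k, \tag{1}$$

where $g_k$ is a gradient and $H_k$ is positive definite. With $y$ the change of gradient along $\sigma$, Shanno [1] replaces $H$ after each step by

$$H(t)=H+t\,\frac{\sigma\sigma'}{\sigma'y}+\frac{((1-t)\sigma-Hy)((1-t)\sigma-Hy)'}{((1-t)\sigma-Hy)'y}. \tag{2}$$

The values $t=0,1,\infty$ give the symmetric rank-one, DFP and BFGS updates. His conditioning problem is the possibility that the smallest eigenvalue $\lambda_1(H_k)$ tends to zero, and he arrives at $t=\infty$ as the best protection against it.

Shanno also factors (2) into a scaling along $\sigma$, which he traces to Davidon [2], and a rank-one correction. If $\hat\alpha$ is the exact step length, the scaling which would have made the unit step exact is

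$$\hat H=H+\frac{\hat\alpha-1}{\hat\alpha}\,\frac{\sigma\sigma'}{\sigma'y}. \tag{3}$$

We ask when the conditioning problem occurs if (3) is iterated by itself, and whether it then prevents convergence. The question matters because (3) is all that remains of the family, whatever the value of $t$, when the gradients come from one least squares equation at a time.

The use of sampled gradients in the BFGS update, with $y$ computed on the same sample as $g$, is due to Schraudolph, Yu and Günter [3]. Convergence theorems for such methods rest on upper and lower bounds for the eigenvalues of the matrix multiplying $g_k$. These bounds are assumed in [4], and are enforced by regularization or limited memory in [5], [6], [7]. The danger stressed in [5] and [6] is that a large $H_k$ amplifies the noise. With exact gradients and Wolfe searches, the BFGS method converges on smooth uniformly convex functions [8]. Failures are known for nonconvex functions [9], for nonsmooth functions [10], and for $t=1$ [11]. We know of no earlier proof that the sampled BFGS method can fail on a positive definite quadratic.

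Section II reduces the family to (3). Section III settles the conditioning problem when the rows lie on a centered quadric. Sections IV and V treat two classes of problems, and their small perturbations, on which $H_k$ stays bounded, loses all directions but one, and leads the iterates to the wrong point. Section VI gives a weaker result for samples of full rank, and Section VII gives an example with three equations in two unknowns.

**II. Reduction of the Family to a Scaling.** Let $(a_k,\beta_k)$ be independent copies of a random pair $(a,\beta)$, with $a\in\mathbb R^n$ and $E\beta^2<\infty$. We assume that the support $\mathcal A$ of $a$ is compact and omits $0$, and that $A=Eaa'$ is positive definite. The points of $\mathcal A$ are called rows. The function

$$f(x)=\tfrac12E(a'x-\beta)^2$$

has a unique minimum $x^*$. The point $x_0$, the positive definite matrix $H_0$ and the step lengths are nonrandom, and

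$$\alpha_k>0,\qquad \sum\alpha_k=\infty,\qquad \sum\alpha_k^2<\infty. \tag{4}$$

We write $E_k$ for expectation given the samples with index less than $k$. In (1) and (2) we take

$$g_k=(a_k'x_k-\beta_k)a_k,\qquad y_k=G_k\sigma_k,\qquad G_k=a_ka_k'+R,$$

where $R$ is a fixed positive semidefinite matrix. For $R=0$, $y_k$ is the change in the sampled gradient. A multiple of $I$ gives the damping used in [3]. **When $R=0$, $t$ may be chosen in any way at each step. When $R\ne0$, we take $t=\infty$.**

Put $m=y'Hy/\sigma'y$ and $u=Hy-m\sigma$. Since $(1-t)\sigma-Hy=-u-(m+t-1)\sigma$, (2) becomes

$$H(t)=H+\frac{(1-m)\sigma\sigma'-u\sigma'-\sigma u'}{\sigma'y}-\frac{uu'}{(m+t-1)\sigma'y}. \tag{5}$$

Let $p_k=H_ka_k$ and $q_k=a_k'H_ka_k$. If $R=0$, then $H_ky_k=q_k\sigma_k$, so that $m=q_k$ and $u=0$. The parameter disappears from (5). What is left is (3), because the exact step length for the sampled equation is $1/q_k$.

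In either case $J_k=H_k^{-1}$ therefore obeys the usual BFGS formula,

$$J_{k+1}=J_k-\frac{a_ka_k'}{q_k}+z_kz_k',\qquad z_k=\frac{G_kp_k}{(p_k'G_kp_k)^{1/2}}. \tag{6}$$

We use (6) as the definition where (2) is indeterminate, that is, when $g_k=0$, or when $R=0$ and $t=1-q_k$. The matrices then depend only on $H_0$, $R$ and the sampled rows. They do not depend on $x_0$, the $\beta_k$ or the $\alpha_k$. They are positive definite, and the standard identities for this update give

$$H_{k+1}G_kp_k=p_k,\qquad \frac{\det J_{k+1}}{\det J_k}=\frac{p_k'G_kp_k}{q_k}\ge q_k. \tag{7}$$

Also

$$z_k=\theta_ka_k+r_k,\qquad 0<\theta_k\le1,\quad |r_k|\le\|R\|^{1/2}, \tag{8}$$

with $z_k=a_k$ when $R=0$. Hence $\|J_k\|=O(k)$.

We shall use two known results.

**(A)** (Robbins and Siegmund [12].) Let $V_k,\mu_k,\nu_k,\xi_k$ be nonnegative and adapted, with $E_kV_{k+1}\le(1+\mu_k)V_k+\nu_k-\xi_k$. Almost surely on the event $\sum(\mu_k+\nu_k)<\infty$, $V_k$ converges and $\sum\xi_k<\infty$.

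**(B)** ([13, Chapter 12].) Let a square integrable martingale have accumulated conditional variance $Q_k$. Almost surely, it converges if $Q_k$ is bounded and is $o(Q_k)$ otherwise. In particular, a series of adapted terms in $[0,1]$ converges if and only if the series of their conditional means does.

Since $E_kg_k=\nabla f(x_k)$ and $E_k|g_k|^2\le C(1+f(x_k)-f(x^*))$, (A) applies to $V_k=f(x_k)-f(x^*)$, with $\mu_k$ and $\nu_k$ multiples of $\alpha_k^2\|H_k\|^2$. Thus, almost surely on the event that $H_k$ is bounded,

$$f(x_k)\ \text{converges},\qquad \sum\alpha_k\nabla f(x_k)'H_k\nabla f(x_k)<\infty. \tag{9}$$

If $\lambda_1(H_k)$ is also bounded away from zero, (4) and (9) give $x_k\to x^*$. This is the argument of [4].

**III. Conditioning of the Matrix $H_k$.** We say that a symmetric matrix $S$ *fits* if $a'Sa=1$ for every row. A fitting matrix exists for almost every set of at most $n(n+1)/2$ rows, since their matrices $aa'$ are linearly independent. The rows lie on a centered ellipsoid when a positive definite matrix fits.

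For $R=0$, (6) is a Bregman projection of $H_k$ onto the constraint $a_k'Ha_k=1$; see [14], [15]. Its behavior when the constraints have a positive definite solution is classical. Our concern is the opposite case, for which we use the potential of Byrd and Nocedal [16] with an indefinite weight. Define

$$\omega(q)=\frac1q-1+\log q,\qquad W(H)=E\min\{1,\omega(a'Ha)\}.$$

The function $\omega$ is positive except at $q=1$, and tends to infinity at $0$ and $\infty$. Infima of $W$ are over positive definite matrices.

LEMMA 1. *Let $\tilde H_j$ be positive definite, and let $\tilde a_j$ be random vectors with $|\tilde a_j-a|\le\epsilon_j\to0$. If $E\min\{1,\omega(\tilde a_j'\tilde H_j\tilde a_j)\}\to0$, then $\tilde H_j$ is bounded and all its limit points fit.*

*Proof.* We have $\tilde a_j'\tilde H_j\tilde a_j\to1$ in probability. Suppose that $\|\tilde H_j\|\to\infty$ along a subsequence. A limit point $H$ of $\tilde H_j/\|\tilde H_j\|$ along it is nonzero and positive semidefinite, and $a'Ha=0$ almost surely. Then $\operatorname{tr}(AH)=0$, which is impossible. So the sequence is bounded. Each limit point satisfies $a'Ha=1$ almost surely, and hence on $\mathcal A$. ∎

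LEMMA 2. *Let $S$ be symmetric, with $|a'Sa-1|\le\delta\le\frac14$ on $\mathcal A$. Put*

$$\psi(J)=\operatorname{tr}(SJ)-\log\det J,\qquad \eta=\|S\|\big(2\|R\|^{1/2}\max_{\mathcal A}|a|+\|R\|\big).$$

*Then*

$$\psi(J_{k+1})-\psi(J_k)\le\delta+\eta-\tfrac12\omega(q_k), \tag{10}$$

*and almost surely*

$$\limsup\frac{\operatorname{tr}(SJ_k)}k\le\delta+\eta-\tfrac12\inf W. \tag{11}$$

*Proof.* Write $s=a_k'Sa_k>0$ and $q=q_k$. By (8), $z_k'Sz_k\le s+\eta$. By (6) and (7), the left side of (10) is at most

$$\eta+s(1-1/q)-\log q=\eta-\omega(q)+(s-1)(1-1/q).$$

Now $|1-1/q|\le1+2\omega(q)$. This is clear for $q\ge\frac12$, and otherwise follows from $2\log(1/q)\le1/q$. This proves (10).

By (B), $\sum_{j<k}\min\{1,\omega(q_j)\}=\sum_{j<k}W(H_j)+o(k)$. Summing (10) and using $\log\det J_k\le O(\log k)$ gives (11). ∎

THEOREM 1. *Let $R=0$, and suppose that some symmetric matrix fits. For every $x_0$ and $H_0$, the following hold almost surely.*

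*(i) If a positive definite matrix fits, then $H_k$ converges to such a matrix, and $x_k\to x^*$.*

*(ii) If no positive definite matrix fits, then $\lambda_1(H_k)\to0$.*

*(iii) If no positive semidefinite matrix fits, then*

$$0<\liminf k\lambda_1(H_k)\le\limsup k\lambda_1(H_k)<\infty.$$

*Proof.* Every fitting $S$ has $\delta=\eta=0$ in Lemma 2, so $\psi(J_k)$ is nonincreasing. If it is bounded below, then $\sum\omega(q_k)<\infty$. By (B), $W(H_k)\to0$, and by Lemma 1, $H_k$ is bounded and its limit points fit.

For (i), take $S$ positive definite. The sublevel sets of $\psi$ are then compact sets of positive definite matrices. Thus $H_k$ has a positive definite limit point $\bar S$ which fits. The potential formed with $\bar S$ is nonincreasing, and along a subsequence it tends to its minimum value, attained only at $J=\bar S^{-1}$. Hence $H_k\to\bar S$, and (9) gives $x_k\to x^*$.

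For (ii), suppose that $J_k$ is bounded along a subsequence. Then $\psi(J_k)$ is bounded below. Along that subsequence $H_k$ has a limit point which fits and is positive definite, a contradiction.

For (iii), Lemma 1 gives $\inf W>0$, and (11) gives $\liminf\|J_k\|/k>0$. Since $\|J_k\|=O(k)$ and $\lambda_1(H_k)=1/\|J_k\|$, the result follows. ∎

**IV. Collapse to Rank One.** A small eigenvalue need not stop the iterates if its eigenvector keeps moving. We now show that the directions of collapse settle down in two cases. Call a random row $a^\circ$ with finitely many values *hyperbolic* if either

**(a)** $n=2$, the values lie on a hyperbola centered at the origin, and three of them are pairwise nonparallel; or

**(b)** $n\ge2$, and the values are a basis $a^1,\dots,a^n$ together with $a^0=\sum u_ia^i$, where all $u_i\ne0$ and $\sum|u_i|<1$.

The probabilities of the values are arbitrary positive numbers. We assume that

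$$a^\circ\ \text{is hyperbolic},\qquad |a-a^\circ|\le\epsilon\ \text{almost surely},\qquad \|R\|\le\epsilon, \tag{12}$$

where $\epsilon>0$ is sufficiently small, depending only on the law of $a^\circ$. Thus $a$ may have arbitrarily many values, or a density, and need not lie on a quadric.

The method is unchanged by a linear change of variables, with $R$ transformed like $J$, and by changes of sign of the samples. We may therefore assume in the proofs of this section that the values of $a^\circ$ have nonnegative coordinates, and that for each $i\ne j$ they are fitted by a matrix

$$S^{ij}=P+s_{ij}(e_ie_j'+e_je_i'),\qquad P\succeq0,\quad s_{ij}>0. \tag{13}$$

In case (a), use the asymptotes as axes and take $P=0$. In case (b), make $a^i=e_i$ and $a^0=u$ with $u_i>0$, and take $P=I$ and $s_{ij}=(1-|u|^2)/(2u_iu_j)$.

In neither case does a positive semidefinite matrix fit. In (a) the three nonparallel rows determine the fitting matrix. In (b) a positive semidefinite $S$ with unit diagonal has $u'Su\le(\sum u_i)^2<1$.

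LEMMA 3. *Assume (12), and let $h_k$ be the largest eigenvalue of $H_k$. There is $c>0$ such that, almost surely for all large $k$, the other eigenvalues are at most $1/(ck)$, and a unit eigenvector $v_k$ for $h_k$ satisfies $a'v_k\ge c$ on $\mathcal A$. Moreover,*

$$v_{k+1}=v_k+O(1/k),\qquad 1/h_{k+1}=v_k'G_kv_k+O(1/k). \tag{14}$$

*Proof.* Lemma 1, applied to $a^\circ$, shows that $\inf W$ is bounded away from zero uniformly for small $\epsilon$. For the matrices (13), $\delta+\eta\to0$ with $\epsilon$, and $\operatorname{tr}(S^{ij}J)\ge2s_{ij}J_{ij}$ for positive definite $J$. By (8) and (11), there are $c_0,C>0$, independent of small $\epsilon$, such that $J_k/k$ eventually belongs to the compact set

$$\mathcal M=\{M\succeq0:\ \|M\|\le C,\ M_{ij}\le-c_0\ \text{for}\ i\ne j\}.$$

For $M\in\mathcal M$ the entries of $2CI-M$ are positive. By Perron's theorem, the smallest eigenvalue of $M$ is simple and has a positive unit eigenvector. By compactness, the coordinates of this vector and the other eigenvalues of $M$ are bounded below by some $c_1>0$. Hence $a'v_k\ge c_1\min|a^\circ|-\epsilon$, and the first assertions follow. In particular,

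$$H_k=h_kv_kv_k'+O(1/k). \tag{15}$$

By (7), $h_k\ge1/\|G_{k-1}\|$, which is bounded away from zero. Therefore $\hat p_k=p_k/(h_ka_k'v_k)$ equals $v_k+O(1/k)$. The first identity of (7) now reads

$$h_{k+1}(v_{k+1}'G_k\hat p_k)\,v_{k+1}=v_k+O(1/k).$$

Both $v_k$ and $v_{k+1}$ are positive unit vectors. So the scalar on the left is $1+O(1/k)$, and $v_{k+1}=v_k+O(1/k)$. Since $v_k'G_kv_k\ge c^2$, the second relation in (14) follows. ∎

We next identify the limiting direction. Put $\bar G=A+R$, and consider the strictly convex function $\frac12d'\bar Gd-E\log(a'd)$ on the cone where $a'd>0$ for all rows. For $a=a^\circ$ and $R=0$ it tends to infinity at the boundary and at infinity, so it has an interior minimum. This minimum persists for small $\epsilon$, by uniform convergence on a ball about it. There is thus a unique $d$ in the cone with

$$\bar Gd=E\,\frac{a}{a'd},\qquad\text{and hence}\quad d'\bar Gd=1. \tag{16}$$

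THEOREM 2. *Assume (12). For every $H_0$, almost surely, $H_k$ is bounded, and*

$$w'H_kw=O\Big(\frac{\log k}k\Big)\ \text{ if } w'd=0,\qquad \liminf w'H_kw>0\ \text{ if } w'd\ne0. \tag{17}$$

*Furthermore, with $G=aa'+R$,*

$$\frac{J_k}k\to M=E\,\frac{Gdd'G}{d'Gd}-E\,\frac{aa'}{(a'd)^2}, \tag{18}$$

*and $M$ has rank $n-1$.*

*Proof.* Boundedness follows from (14). By (14) and (15),

$$\frac1{q_k}=\frac{v_{k-1}'G_{k-1}v_{k-1}}{(a_k'v_{k-1})^2}+O(1/k). \tag{19}$$

Here $v_{k-1}$ is determined by $a_0,\dots,a_{k-2}$.

We estimate $d'J_kd$, in the manner familiar from recursive least squares [17]. When $J_{k-1}/(k-1)\in\mathcal M$, put $v=v_{k-1}/(v_{k-1}'\bar Gd)$. By (16) the denominator lies between positive constants, and $E(a'v/a'd)=1$. Define

$$X_k=d'G_{k-1}d-v'G_{k-1}v\,\frac{(a_k'd)^2}{(a_k'v)^2},\qquad D_k=(v-d)'\bar G(v-d)=v'\bar Gv-1.$$

For the remaining $k$, which are finite in number, put $X_k=D_k=0$. The Schwarz inequality gives $(z_k'd)^2\le d'G_kd$. Summing (6), using (19), and shifting the index of $d'G_kd$ by one, we obtain

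$$d'J_md\le\sum_{k<m}X_k+O(\log m). \tag{20}$$

Jensen's inequality gives $E(a'd/a'v)^2\ge1$. Since $a_{k-1}$ and $a_k$ are independent,

$$E(X_k\mid a_0,\dots,a_{k-2})\le-D_k.$$

As a function of $v$, $X_k$ vanishes at $d$ and has a uniformly bounded gradient on the segment from $d$ to $v$. Hence $X_k^2\le C'D_k$ for a constant $C'$.

The centered $X_k$ with $k$ even are martingale differences, as are those with $k$ odd. With $T_m=\sum_{k<m}D_k$, (B) shows that their sums are $o(T_m)+O(1)$. Thus $\sum_{k<m}X_k$ is bounded above, and (20) gives $d'J_kd=O(\log k)$.

By Lemma 3, the component of $d$ orthogonal to $v_k$ therefore has squared length $O(\log k/k)$. Since $a'v_k$ and $a'd$ are positive,

$$\big|v_k-d/|d|\big|^2=O(\log k/k).$$

With (14) and (15), this proves (17). It also shows that

$$J_{k+1}-J_k=\frac{G_kdd'G_k}{d'G_kd}-\frac{d'G_{k-1}d}{(a_k'd)^2}\,a_ka_k'+o(1).$$

The strong law of large numbers, applied to even and odd $k$, gives (18). Finally $Md=0$ by (16), and $M\in\mathcal M$, so its rank is $n-1$. ∎

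**V. The Limit of the Iterates.** We now change variables so that $A=I$ and $x^*=0$. Then, for some $C_0$,

$$E_kg_k=x_k,\qquad E_k|g_k|^2\le C_0(1+|x_k|^2). \tag{21}$$

We choose $C_0$ so that (21) also holds when every $\beta_k$ is replaced by zero.

LEMMA 4. *Let $|w|=1$ and $0<\delta\le\frac12$. Suppose that $C_0L^2\sum_{k\ge m}\alpha_k^2\le\delta^2$, and that with probability at least $1-\delta$,*

$$\sup_k\|H_k\|\le L,\qquad \sum_{k\ge m}\alpha_kw'H_kw\le\delta^2.$$

*If (1) is started at time $m$ from a nonrandom point $x_m$, with these matrices, then for $k\ge m$ and $\tau>0$,*

$$\Pr\{|w'(x_k-x_m)|>\tau\}\le\delta+3\delta(1+|x_m|^2)^{1/2}/\tau.$$

*Proof.* Let $\tilde H_k=H_k$ if $\|H_k\|\le L$ and $\sum_{j=m}^k\alpha_jw'H_jw\le\delta^2$, and let $\tilde H_k=0$ otherwise. Running (1) with $\tilde H_k$ changes the iterates with probability at most $\delta$. For the changed iterates put $Y_k=1+E|x_k|^2$. By (21),

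$$Y_{k+1}\le(1+C_0L^2\alpha_k^2)Y_k-2\alpha_kE\,x_k'\tilde H_kx_k.$$

Hence $Y_k\le2Y_m$ and $\sum\alpha_kE\,x_k'\tilde H_kx_k\le Y_m$. Now

$$w'(x_m-x_k)=\sum_{j=m}^{k-1}\alpha_jw'\tilde H_jx_j+\sum_{j=m}^{k-1}\alpha_jw'\tilde H_j(g_j-x_j). \tag{22}$$

By the Schwarz inequality, the first sum has mean absolute value at most $\delta Y_m^{1/2}$. The second is a martingale with second moment at most $2\delta^2Y_m$. Markov's inequality completes the proof. ∎

A step is an exact search for its equation when $\alpha_kq_k=1$. The law of $q_k$ does not depend on the step lengths. So the condition

$$\Pr\{\alpha_kq_k=1\}=0\quad\text{for all }k \tag{23}$$

excludes at most countably many values of each $\alpha_k$.

THEOREM 3. *Assume (4) and (12), and let $H_0$ be any positive definite matrix.*

*(i) For every $x_0$, $x_k$ converges almost surely to a point $x_\infty$ with $d'\nabla f(x_\infty)=0$.*

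*(ii) If (23) holds, then $\Pr\{x_\infty=x^*\}=0$ for Lebesgue almost every $x_0$.*

*(iii) If all the step lengths are multiplied by $\mu$, then as $\mu\to0$, $x_\infty$ tends in probability to the minimum of $f$ on the line $x_0+\mathbb Rd$.*

*Proof.* By (4), (17) and the Schwarz inequality, almost surely

$$\sum\alpha_kw'H_kw<\infty\quad\text{whenever } w'd=0. \tag{24}$$

By (9), $|x_k|$ converges and $\sum\alpha_kx_k'H_kx_k<\infty$. By (B), the martingale $\sum\alpha_kH_k(g_k-x_k)$ converges, so $\sigma_k\to0$. The decomposition (22), with $H_j$ in place of $\tilde H_j$, shows that $w'x_k$ converges whenever $w'd=0$. Consequently $|d'x_k|$ converges, and since $\sigma_k\to0$, so does $d'x_k$. If its limit were not zero, (17) would give $\liminf x_k'H_kx_k>0$, contrary to (4) and (9). This proves (i).

For a fixed sequence of samples, $x_k$ is an affine function of $x_0$ with linear part

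$$\Pi_k=(I-\alpha_{k-1}H_{k-1}a_{k-1}a_{k-1}')\cdots(I-\alpha_0H_0a_0a_0').$$

The factors have determinants $1-\alpha_jq_j$, so by (23) they are almost surely invertible. Fix a unit vector $w$ with $w'd=0$, and fix $0<\delta\le\frac12$. By Theorem 2 and (24), we can choose $L$ and then $m$ to satisfy Lemma 4.

Apply the lemma with $\beta_k=0$, $x_m=w$ and $\tau=\frac12$. The iterates are then $\Pi_k\Pi_m^{-1}w$, and they tend to zero if $\Pi_k$ does. Hence $\Pr\{\Pi_k\to0\}\le10\delta$, and this probability must be zero. When $\Pi_k\not\to0$, the points $x_0$ for which $x_k\to x^*$ form a proper affine subspace or the empty set. Fubini's theorem gives (ii).

For (iii), recall that the $H_k$ do not depend on $\mu$. For any $\delta$, Lemma 4 therefore applies with $m=0$ once $\mu$ is small. Thus $w'(x_\infty-x_0)\to0$ in probability whenever $w'd=0$. Together with (i), this proves (iii). ∎

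Under (23), each residual $a_k'x_k-\beta_k$ is a nonconstant affine function of $x_0$. So for almost every $x_0$, almost surely no $g_k$ vanishes, and the failure in (ii) owes nothing to our convention for that case.

For $n+1$ equations, convergence is decided by the polygon inequality. The semidefinite form of this criterion for fitting an ellipsoid is known; see [18], where it is credited to Delorme and Poljak.

COROLLARY. *Let $R=0$ and $n\ge2$, and assume (4). Let there be $n+1$ rows, any $n$ of them independent, with relation $\sum_{i=0}^nc_ia^i=0$ and $|c_0|=\max|c_i|>0$. If $|c_0|<\sum_{i\ge1}|c_i|$, then $x_k\to x^*$ almost surely from every start. If $|c_0|>\sum_{i\ge1}|c_i|$ and (23) holds, then for almost every $x_0$ the iterates converge almost surely to another point.*

*Proof.* The second case is (b), and Theorem 3 applies. In the first, make $a^i=e_i$ and $a^0=u$, with $0<u_i\le1$ and $\sum u_i>1$. Unit vectors $\xi_i$ in the plane can be chosen successively so that $0<|\sum_{i\le j}u_i\xi_i|<1$ for $2\le j\le n$. Their Gram matrix has $u'Su<1$, while the matrix of ones has $u'Su>1$. Moving both slightly toward $I$ makes them positive definite and keeps their unit diagonals. A convex combination of the two then fits, and Theorem 1(i) applies. ∎

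**VI. Discussion.** In Theorem 3 with $R=0$, no choice of $t$ can help, since all choices give the same matrix. Theorem 1 does supply a remedy. If the terms of $\frac12\sum(r_i'x-b_i)^2$, with all $r_i\neq0$, are sampled with probabilities $\pi_i$ and weighted by $1/\pi_i$, the rows are $r_i/\sqrt{\pi_i}$. They lie on an ellipsoid exactly when $\pi_i=r_i'Sr_i$ for a positive definite $S$. Sampling in proportion to $|r_i|^2$, as Strohmer and Vershynin [19] do for the Kaczmarz method, therefore gives convergence for any number of equations.

For samples of full rank the members of the family differ. The eigenvalue bounds assumed in [4] still fail, for every choice of the parameters between $1$ and $\infty$, in the following simple case.

THEOREM 4. *Let $f=\frac12(f_1+f_2)$, where $f_i$ is a quadratic with positive definite Hessian $A_i$, and suppose that the minima of $f_1$, $f_2$ and $f$ are not collinear. At each step draw $i$ independently and uniformly, and put $g_k=\nabla f_i(x_k)$ and $y_k=A_i\sigma_k$. Apply (2) with any $t_k\in[1,\infty]$ depending on the draws so far, leaving $H_k$ unchanged if $g_k=0$. Under (4), the condition numbers of the $H_k$ are almost surely unbounded.*

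*Proof.* Consider the event that they are bounded. Since $H_{k+1}y_k=\sigma_k$, the eigenvalues then stay in a compact subinterval of $(0,\infty)$, and the argument for (9) gives $x_k\to x^*$.

Let $v=\nabla f_1(x^*)=-\nabla f_2(x^*)$, and let $P$ be the orthogonal projection onto $v^\perp$. The hypothesis says that $A_1^{-1}v$ and $A_2^{-1}v$ are independent. Hence $\max_i|PA_is|\ge c|s|$ for all $s$, with $c>0$.

By (5), $0\prec H(1)\preceq H(t_k)\preceq H(\infty)$. Inverting gives

$$\operatorname{tr}(PJ_{k+1})-\operatorname{tr}(PJ_k)\ge\frac{|Py_k|^2}{\sigma_k'y_k}-\frac{|Pg_k|^2}{g_k'H_kg_k}.$$

The last term tends to zero. The preceding term is bounded. Its conditional mean is eventually bounded away from zero, since the two possible search directions are $\pm H_kv+o(1)$. By (B), $\operatorname{tr}(PJ_k)\to\infty$ almost surely on the event, which therefore has probability zero. ∎

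Convergence to a wrong point has been proved only under (12). We have not determined the behavior of the iterates in the other cases of Theorem 1(ii), or in Theorem 4.

**VII. An Example.** Let the rows $(3,0)$, $(0,3)$ and $(u,u)$, with $u>0$, be equally likely. Let $R=0$, and let the right-hand sides be arbitrary. The Hessian of $f$ has condition number $1+2u^2/9$. The unique fitting matrix has diagonal entries $1/9$ and off-diagonal entry $1/(2u^2)-1/9$.

For $u<3/2$, symmetry makes $d$ a multiple of $(1,1)'$, and (18) gives

$$M=\frac{9-4u^2}{18}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Theorems 1 to 3 then give Table 1, which holds almost surely for every choice of $t$.

TABLE 1

| $u$ | Conic through the rows | $\lambda_1(H_k)$ | Iterates |
|---|---|---|---|
| $u>3/2$ | ellipse | has a positive limit | converge to $x^*$ |
| $u=3/2$ | two parallel lines | tends to $0$ | not determined here |
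| $u<3/2$ | hyperbola | $\sim 9/((9-4u^2)k)$ | converge elsewhere, for almost every $x_0$, under (23) |

The failure thus occurs at condition numbers arbitrarily close to one. If $u<3/2$, the right-hand sides are zero and $x_0=(1,-1)'$, then $x_0$ already minimizes $f$ on the line $x_0+\mathbb Rd$. By Theorem 3(iii), $f(x_\infty)/f(x_0)\to1$ in probability as the step lengths are scaled down, although their sum remains infinite.
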